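\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{How rough can the links be? Limits to testing multiplicative intensity models in Poisson point processes with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesis that the intensity of a planar Poisson process is a function of one covariate has been posed with no smoothness condition on the link. We study how far this extends to the model $\lambda=\rho_1(Z_1)\cdots\rho_p(Z_p)$. The covariates are smooth, any two of them are coordinates, and the window is bounded by level curves of each. The links are bounded away from zero and infinity, with Lipschitz constants at most $Q$. Alternatives multiply the model by a factor of H\"older smoothness $s$, and the expected number of events is of order $m$. If three of the covariates satisfy an additive relation, as any three affine ones do, the minimax separation is at least of order $m^{-s/(2s+1)}+\min\{1,\sqrt{(\log Q)/m}\}$. For $p=3$ we construct a test attaining this rate. For any fixed number $p\ge3$ of affine covariates, uniformly consistent tests exist if and only if $\log Q=o(m)$. The second term disappears when $p\le2$, and when $p=3$ and the covariates are analytic with nowhere vanishing web curvature.
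\end{abstract}

\section{Introduction}

Point patterns in geology, ecology and epidemiology usually come with maps of covariates, and a basic question is whether those maps account for the first-order intensity. Baddeley et al.\ (2012) studied the non-parametric model $\lambda(x)=\rho(Z(x))$ for one covariate $Z$ on a planar window $W$. Its estimation theory has since been developed by Giordano et al.\ (2023) and Yara and Terada (2026), among others. Dvo\v r\'ak and Mrkvi\v cka (2022) test the significance of one covariate in the presence of others.

Borrajo et al.\ (2017) proposed a goodness-of-fit test for this model in the Poisson case. Their null hypothesis leaves the link $\rho$ unrestricted, and their Section 6.1 outlines an extension to several covariates. Such an extension needs some structure: once two covariates determine the location, every intensity is a function of them. The usual structure is the generalised additive model with logarithmic link,
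\begin{equation}\label{model}
\lambda(x)=\rho_1(Z_1(x))\cdots\rho_p(Z_p(x)),\qquad x\in W\subset\RR^2 .
\end{equation}

Tests of additivity are known for regression with smooth components; see H\"ardle et al.\ (2004) and, for optimal rates, Abramovich et al.\ (2009). For Poisson processes, Ingster and Kutoyants (2007) and Fromont et al.\ (2011) found minimax rates for a simple null hypothesis and for homogeneity. Shah and Peters (2020) showed that an unrestricted nuisance can make conditional independence untestable. We know of no result that measures the regularity needed to test \eqref{model}.

In this work we measure it for bounded links, smooth departures, and covariates and windows satisfying (A.1) and (A.2) below. With one or two covariates no regularity is needed. Suppose instead that three covariates satisfy an additive relation, and that the links have Lipschitz constants at most $Q$. Detecting departures of small size $\eps$ then takes at least of order $\eps^{-2}\log Q$ events. For $p=3$ this is the entire cost of roughness, and we obtain the minimax rate up to constants. For any number $p\ge3$ of affine covariates, $\log Q$ is still the exact order at each fixed small $\eps$. A $Q$-Lipschitz link has about $Q$ free values, so in these cases the model can be tested with exponentially fewer events than are needed to estimate it.

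Several ideas come from other fields. The lower bound uses the resonance of three oscillating factors, whose relation to web curvature is due to Joly et al.\ (1995) and was quantified by Christ (2020). Replacing a link by a simpler function that agrees with it on ``dual functions'' is the dense model idea of Green and Tao (2008). Our use of random matrices is modelled on bounds for two-query locally decodable codes; see Kerenidis and de Wolf (2004) and Bri\"et and Gopi (2020). For $p\ge4$ we use the inverse theorem of Green et al.\ (2012), with a counting argument of the kind found in Bhattacharyya and Gopi (2015) and Altman (2020).

Section 2 gives two examples. Section 3 contains the test, the lower bound and the exact rates. Section 4 treats any number of covariates and unrestricted links, and Section 5 concludes. The proofs are in the Appendices.

\section{Motivating examples}

Following Buja et al.\ (1989), we use the word concurvity for an additive relation among covariates. Precisely, $Z_1,Z_2,Z_3$ are \emph{concurve} if
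\begin{equation}\label{conc}
u_1(Z_1)+u_2(Z_2)+u_3(Z_3)=0\quad\text{on }W
\end{equation}
for some $C^1$ functions $u_j$ with non-vanishing derivatives. Writing $Z_3=\zeta(Z_1,Z_2)$, put
\[
\kappa=\partial_1\partial_2\log|\partial_1\zeta/\partial_2\zeta| .
\]
Up to a non-vanishing factor, this is Blaschke's curvature of the web of level curves. It is zero under \eqref{conc}.

\medskip\noindent\textit{Distances to faults}\\
Borrajo et al.\ (2017) explain the Murchison gold deposits by the distance to the nearest fault. Suppose instead that $p$ straight faults, no two parallel, pass outside the window and each has its own effect. The distances are then affine on $W$, and any three are concurve.

The difficulty can be seen with the links $1+\eta\cos(\omega u_j+\varphi_j)$, where the phases $\varphi_j(z)$ vary slowly and $\omega$ is large. By \eqref{conc}, their product is
\[
1+\tfrac14\eta^3\cos\{\varphi_1(Z_1)+\varphi_2(Z_2)+\varphi_3(Z_3)\}+\text{rapidly oscillating terms}.
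\]
A kernel estimator averages out the last terms, and what remains is in general not of the form \eqref{model}.

\medskip\noindent\textit{Distances to point sources}\\
Let $Z_j(x)=|x-x_j|$, $j=1,2,3$. If the sources lie on a line, at positions $t_j$, then $(t_2-t_3)Z_1^2+(t_3-t_1)Z_2^2+(t_1-t_2)Z_3^2$ is constant and the covariates are concurve.

Otherwise let $\beta_j$ be the barycentric coordinates of $x$. From $\sum\beta_jZ_j\nabla Z_j=0$ we get $\kappa=\partial_1\partial_2\log|\beta_1/\beta_2|$. On each side of the line $x_1x_2$ the function $\beta_1^2\beta_2^2\kappa$ is analytic. On the line $x_2x_3$ it equals $-\beta_2^2\,\partial_1\beta_1\,\partial_2\beta_1$, which has finitely many zeros there. Hence $\kappa\neq0$ near almost every point. The same distinction governs triple points of circles in Elekes and Szab\'o (2012).

\section{The proposed method}

\subsection{Previous background}

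We observe a Poisson process $X$ on a compact set $W\subset\RR^2$, with intensity $m\lambda$ and law $\PP_\lambda$. The scale $m$ is known and large, as in infill asymptotics. The covariates are known and rescaled to $[0,1]$. We assume the following for all $j\neq k$.
\begin{itemize}
\item[(A.1)] The map $\Phi_{jk}=(Z_j,Z_k)$ is a $C^\infty$ diffeomorphism from an open set $\Omega\supset W$ onto its image.
\item[(A.2)] $\Phi_{jk}(W)=\{(z,y):0\le z\le1,\ y^-_{jk}(z)\le y\le y^+_{jk}(z)\}$ for Lipschitz functions $y^-_{jk}<y^+_{jk}$.
\end{itemize}
For $p=1$ we require this of $Z_1$ and an auxiliary function $Z_2$ which is not in the model. Condition (A.2) controls edge effects by excluding very short level curves. For affine covariates it holds on any convex $2p$-gon with two sides on level lines of each covariate. It also holds on a small curvilinear $2p$-gon around any point where the gradients are pairwise independent.

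Fix $B>1$, $L>0$, $s>0$ and $\alpha\in(0,1/2)$. For $2\le Q<\infty$, let $\cM(Q)$ be the set of products \eqref{model} whose links $\rho_j:[0,1]\to[1/B,B]$ are $Q$-Lipschitz. In $\cM(\infty)$ the links have the same range and are only Borel. With $\|\cdot\|$ the $L^2$ norm, lack of fit is measured by
\[
\Delta(\lambda)=\inf_{\ell_1,\dots,\ell_p\in L^2(0,1)}\Big\|\log\lambda-\sum_j\ell_j(Z_j)\Big\| .
\]
The alternatives are multiplicative perturbations, as in the simulations of Borrajo et al.\ (2017):
\[
\mathcal A(Q,\eps)=\{\lambda=e^v\lambda_0:\ \lambda_0\in\cM(Q),\ \|v\|_{C^s}\le L,\ \Delta(\lambda)\ge\eps\},
\]
where $C^s$ is the H\"older space on $\RR^2$.

The \emph{minimax separation} $\eps^*(m,Q)$ is the infimum of the $\eps$ for which some test, possibly randomised, has level $\alpha$ on $\cM(Q)$ and power at least $1-\alpha$ on $\mathcal A(Q,\eps)$. It is non-decreasing in $Q$ and at most $L|W|^{1/2}$. Unless otherwise stated, constants $c,C,m_0$ depend only on $W$, the covariates, $B$, $L$, $s$ and $\alpha$. They never depend on $m$ or $Q$.

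\subsection{The test}

The links cannot be estimated, so we only look for a member of the model whose covariate marginals agree with the data on suitable test functions. We then measure its lack of fit at a coarse spatial scale.

Let $W^+$ be an open square containing $W$. Let $V_K$ be the space of real trigonometric polynomials on $W^+$ of degree at most $K$ in each variable, with orthonormal basis $(e_\nu)$. The test depends on $K$, on thresholds $t_1,t_2>0$, and on uniformly bounded classes $\cF_j$ of functions on $[0,1]$. These are specified in Appendices D and E.
\begin{enumerate}
\item Assign each event uniformly at random to one of three patterns $X^{(1)},X^{(2)},X^{(3)}$, and put
\[
\xi_i(F,\mu)=\frac3m\sum_{x\in X^{(i)}}F(x)-\int_WF\mu .
\]
\item In a fixed $L^1$-dense sequence of $\cM(Q)$, take the first $\hat\lambda$ such that $|\xi_1(F(Z_j),\hat\lambda)|\le2t_1$ for all $j$ and $F\in\cF_j$. If there is none, reject.
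\item Otherwise compute $U=\sum_\nu\xi_2(e_\nu,\hat\lambda)\,\xi_3(e_\nu,\hat\lambda)$, and reject if $U>t_2^2$.
\end{enumerate}
Under the null hypothesis $\hat\lambda$ may be far from $\lambda$ in $L^2$. We will show that their projections on $V_K$ are nevertheless close.

\subsection{Asymptotic properties}

The first result applies to every test, whatever its statistic and calibration.

\begin{theorem}\label{lower}
Assume (A.1) and (A.2), and let $m\ge m_0$ and $2\le Q\le\infty$.
\begin{itemize}
\item[(i)] For every $p\ge1$, $\eps^*(m,Q)\ge c\,m^{-s/(2s+1)}$.
\item[(ii)] If $p\ge3$ and three of the covariates are concurve, then also
\[
\eps^*(m,Q)\ge c\min\Big\{1,\sqrt{(\log Q)/m}\Big\}.
\]
\end{itemize}
\end{theorem}

One resonant frequency, as in Section 2, stays hidden only while $m$ is at most of order $\log Q$. To prove (ii) we spread the resonance over about $m/\log Q$ random frequencies, while keeping the links bounded. The next result shows that this construction is optimal.

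\begin{theorem}\label{upper}
Assume (A.1) and (A.2), and let $m\ge m_0$ and $2\le Q\le\infty$.
\begin{itemize}
\item[(i)] If $p=3$, then
\[
\eps^*(m,Q)\le C\Big(m^{-s/(2s+1)}+\min\Big\{1,\sqrt{(\log Q)/m}\Big\}\Big).
\]
For concurve covariates this is the exact order of $\eps^*(m,Q)$.
\item[(ii)] If $p\le2$, or if $p=3$, the covariates are real analytic and $\kappa$ has no zero on $W$, then $\eps^*(m,Q)\asymp m^{-s/(2s+1)}$, uniformly in $Q$.
\end{itemize}
\end{theorem}

The rate $m^{-s/(2s+1)}$ is the classical one for testing a single known intensity in the plane (Ingster and Suslina, 2003). With three concurve covariates it is retained exactly while $\log Q=O(m^{1/(2s+1)})$.

\section{Extensions}

\subsection{Any number of covariates}

The proof of Theorem \ref{upper} uses the fact that a level curve of one covariate carries a \emph{bilinear} form in the other two links. This fails for $p\ge4$. For affine covariates, such as the distances to straight faults, higher-order Fourier analysis still gives the exact threshold for consistency.

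\begin{theorem}\label{many}
Let $p\ge3$ affine covariates satisfy (A.1) and (A.2). For every $\eps>0$ there is $C_\eps$ such that $\eps^*(m,Q)\le\eps$ whenever $2\le Q<\infty$ and $m\ge C_\eps\log Q$. Consequently, as $m\to\infty$,
\[
\eps^*(m,Q_m)\to0\quad\text{if and only if}\quad\log Q_m=o(m).
\]
\end{theorem}

\subsection{Links with no regularity}

When $Q=\infty$, the undetectable alternatives fill a whole neighbourhood of the homogeneous intensity.

\begin{proposition}\label{blind}
Assume (A.1) and (A.2), with three of the covariates concurve. There is $c>0$ such that, for every $m$, every test of level $\alpha$ on $\cM(\infty)$ has power at most $\alpha$ against every $\lambda$ with $\|\lambda-1\|_{C^7}\le c$.
\end{proposition}

\section{Concluding remarks}

Under our conditions, bounded links need no regularity with one or two covariates, or with three analytic covariates of non-vanishing curvature. In the presence of three concurve covariates, every valid and uniformly consistent test must restrict the links. For $p=3$, and for affine covariates, a Lipschitz bound $Q$ suffices exactly when $\log Q=o(m)$.

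We have not found the exact rate for $p\ge4$, and we prove no upper bound for four or more non-affine covariates. Our test is meant to show that the lower bounds are sharp. It uses $B$, $L$, $s$ and $Q$, and we make no claim about its computational cost or small-sample behaviour.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abramovich, F., De Feis, I. and Sapatinas, T. (2009). Optimal testing for additivity in multiple nonparametric regression. \emph{Ann. Inst. Statist. Math.} 61.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48.

Altman, D. (2020). On Szemer\'edi's theorem with differences from a random set. \emph{Acta Arith.} 195.

Baddeley, A., Chang, Y.-M., Song, Y. and Turner, R. (2012). Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Stat. Interface} 5.

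Bhattacharyya, A. and Gopi, S. (2015). Lower bounds for constant query affine-invariant LCCs and LTCs. arXiv:1511.07558.

Borrajo, M.I., Gonz\'alez-Manteiga, W. and Mart\'inez-Miranda, M.D. (2017). Testing first-order intensity model in non-homogeneous Poisson point processes with covariates. arXiv:1709.07716.

Bri\"et, J. and Gopi, S. (2020). Gaussian width bounds with applications to arithmetic progressions in random settings. \emph{Int. Math. Res. Not.}

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17.

Christ, M. (2020). On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753.

Dvo\v r\'ak, J. and Mrkvi\v cka, T. (2022). Nonparametric testing of the covariate significance for spatial point patterns under the presence of nuisance covariates. arXiv:2210.05424.

Elekes, G. and Szab\'o, E. (2012). How to find groups? (and how to use them in Erd\H os geometry?) \emph{Combinatorica} 32.

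Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2011). Adaptive tests of homogeneity for a Poisson process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47.

Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.

Green, B. and Tao, T. (2008). The primes contain arbitrarily long arithmetic progressions. \emph{Ann. of Math.} 167.

Green, B., Tao, T. and Ziegler, T. (2012). An inverse theorem for the Gowers $U^{s+1}[N]$-norm. \emph{Ann. of Math.} 176.

H\"ardle, W., Huet, S., Mammen, E. and Sperlich, S. (2004). Bootstrap inference in semiparametric generalized additive models. \emph{Econometric Theory} 20.

Ingster, Yu.I. and Kutoyants, Yu.A. (2007). Nonparametric hypothesis testing for intensity of the Poisson process. \emph{Math. Methods Statist.} 16.

Ingster, Yu.I. and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.

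Joly, J.-L., M\'etivier, G. and Rauch, J. (1995). Trilinear compensated compactness and nonlinear geometric optics. \emph{Ann. of Math.} 142.

Kerenidis, I. and de Wolf, R. (2004). Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. System Sci.} 69.

Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Stein, E.M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions.} Princeton University Press.

Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
\endgroup

\section*{Appendix A - Additive functions}

Let $P_jF(z)$ be the integral of $F/|\nabla Z_j|$ along $W\cap\{Z_j=z\}$, so that $\int_WF\,a(Z_j)=\int_0^1a\,P_jF$. For any $k\ne j$,
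\begin{equation}\label{P}
P_jF(z)=\int_{y^-_{jk}(z)}^{y^+_{jk}(z)}F(\Phi_{jk}^{-1}(z,y))\,J_{jk}(z,y)\,dy,\qquad J_{jk}=|\det D\Phi_{jk}^{-1}| .
\end{equation}
Hence $c\le P_j1\le C$, $\|P_jF\|\le C\|F\|$, and $P_j[a(Z_k)^2]\le C\|a\|^2$ at every point. Also $P_j$ increases H\"older norms of order at most one by at most a constant factor. By Cauchy--Schwarz,
\begin{equation}\label{small}
\|P_jF\|^2\le C\varrho\|F\|^2\quad\text{if $F$ is supported in a disc of radius $\varrho$.}
\end{equation}

\begin{lemma}\label{add}
(a) Every $\ell=\sum\ell_j(Z_j)$ with $\ell_j\in L^2$ can be written as $\sum\ell_j'(Z_j)$ with $\sum\|\ell_j'\|\le C\|\ell\|$. Moreover
\begin{equation}\label{dist}
\Delta(\lambda)\ge\|\log\lambda\|-C\sum_j\|P_j\log\lambda\| .
\end{equation}
(b) Every $\ell=v+\sum\ell_j(Z_j)$ can be written on $W$ as $v'+\sum\ell'_j(Z_j)$, with
\[
\|v'\|+\sum\|\ell_j'\|\le C\|\ell\|,\qquad\|v'\|_{C^s}\le C\Big(\|v\|_{C^s}+\sum\|\ell_j\|\Big).
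\]
\end{lemma}

\begin{proof}
Choose $\chi_j\in C_c^\infty(\Omega)$ vanishing on $\{0\le Z_j\le1\}\setminus W$, with $P_j\chi_j=1$ on $[0,1]$. To construct it, work in the coordinates $\Phi_{jk}$. Take a narrow probability density in $y$, centred on a smooth curve strictly between $y_{jk}^-$ and $y_{jk}^+$. Divide it by $J_{jk}$ and cut it off slightly outside $0\le z\le1$.

Put $R_jF=P_j[\chi_jF]$. In \eqref{P} the limits of integration can now be dropped. Thus $R_j$ is bounded on $L^2$ and on $C^s$, and $R_j[a(Z_j)]=a$. For $k\ne j$, the map $a\mapsto R_j[a(Z_k)]$ is an integral operator with a $C_c^\infty$ kernel.

(a) The composition of $(\ell_j)\mapsto\sum\ell_j(Z_j)$ with $(R_1,\dots,R_p)$ is the identity plus a compact operator. So the first map has closed range, and the open mapping theorem gives the $\ell'_j$. If $\ell$ is the orthogonal projection of $\log\lambda$ on this range, then
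\[
\|\ell\|^2=\sum\langle P_j\log\lambda,\ell'_j\rangle\le C\|\ell\|\sum\|P_j\log\lambda\|,
\]
which gives \eqref{dist}.

(b) Take $\ell_j'=R_j\ell$. The $L^2$ bounds follow from the boundedness of $R_j$. The $C^s$ bound follows from
\[
v'=v-\sum_j(R_jv)(Z_j)-\sum_{j\ne k}\big(R_j[\ell_k(Z_k)]\big)(Z_j),
\]
after multiplying by a cutoff equal to one on $W$.
\end{proof}

\section*{Appendix B - Proofs of Theorem \ref{lower} and Proposition \ref{blind}}

Let $\lambda_\omega$ be a bounded random intensity and $\omega'$ an independent copy of $\omega$. For $\lambda$ bounded above and below, the Poisson likelihood ratio gives
\begin{equation}\label{chi}
1+\chi^2(E\PP_{\lambda_\omega},\PP_\lambda)=E\exp\Big\{m\int_W\frac{(\lambda_\omega-\lambda)(\lambda_{\omega'}-\lambda)}{\lambda}\Big\}.
\end{equation}
The total variation distance is at most $\sqrt{\chi^2}$.

\medskip\noindent\underline{\textit{Part (i)}}\\
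This is Ingster's construction. Let $K=\lceil m^{1/(2s+1)}\rceil$. Divide a square inside $W$ into $K^2$ cells, carrying rescaled copies $\psi_i$ of a smooth bump of height one. With independent uniform signs $\omega_i$, put $\Psi=\sum\omega_i\psi_i$ and $\lambda_\omega=1+\eta K^{-s}\Psi$.

For small $\eta$ we have $\|\log\lambda_\omega\|_{C^s}\le L$. The norm $\|\Psi\|$ is a positive constant, whereas $E\|P_j\Psi\|^2=\sum_i\|P_j\psi_i\|^2\le C/K$ by \eqref{small}. Since $\log\lambda_\omega=\eta K^{-s}\Psi+O(K^{-2s})$, inequality \eqref{dist} gives $\Delta(\lambda_\omega)\ge c\eta K^{-s}$ with probability tending to one. For $\lambda=1$, the right side of \eqref{chi} is
\[
\cosh(m\eta^2K^{-2s}\|\psi_1\|^2)^{K^2}\le\exp(C\eta^4m^2K^{-4s-2})\le\exp(C\eta^4).
\]
Taking $\eta$ small proves (i).

\medskip\noindent\underline{\textit{Hiding one frequency}}\\
From now on $Z_1,Z_2,Z_3$ satisfy \eqref{conc} and the remaining links equal one. Put $u=(u_1(Z_1),u_2(Z_2))$ and $\TT=\RR/\mathbb Z$.

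\begin{lemma}\label{hide}
Let $\lambda\ge B^{-3}$ be bounded. Let $d(x,\theta)=\sum_{\nu\in\mathbb Z^2\setminus\{0\}}d_\nu(x)e^{2\pi\mathrm i\nu\cdot\theta}$ be real, with $\lambda+d\ge0$ and $\sum\|d_\nu\|_\infty\le\beta$. If $\omega$ is uniform on $\{1,\dots,n\}$ and $\lambda_\omega(x)=\lambda(x)+d(x,\omega u(x))$, then
\[
\chi^2(E\PP_{\lambda_\omega},\PP_\lambda)\le e^{Cm\beta^2}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The exponent $I$ in \eqref{chi} satisfies $|I|\le Cm\beta^2$. For fixed $\omega'$,
\[
I=m\sum_{\nu\neq0}\int_WG_\nu\,e^{2\pi\mathrm i\omega\nu\cdot u},\qquad\|G_\nu\|_\infty\le C\beta\|d_\nu\|_\infty ,
\]
where $G_\nu$ does not depend on $\omega$. The map $u$ is injective with Jacobian bounded below. So the image of $G_\nu\,dx$ on $\TT^2$ has a density bounded by $C\|G_\nu\|_\infty$.

As $\omega$ varies, the $\nu$th integral runs through distinct Fourier coefficients of that density. By Bessel's inequality its mean modulus is at most $C\|G_\nu\|_\infty n^{-1/2}$. Hence $E|I|\le Cm\beta^2n^{-1/2}$, and the lemma follows from $e^I-1\le|I|e^{|I|}$.
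\end{proof}

\noindent\underline{\textit{A bounded function with many resonances}}\\
For $M\ge4$ and $\theta\in\TT^M$, put
\[
S(\theta)=\sin\Big(M^{-1/2}\sum_{i=1}^M\cos2\pi\theta_i\Big).
\]
This function is even and has mean zero. With $y=M^{-1/2}$ and $|\nu|=\sum|\nu_i|$, the Jacobi--Anger formula gives
\[
\hat S(\nu)=\sin(\pi|\nu|/2)\prod_iJ_{|\nu_i|}(y).
\]
The Bessel functions satisfy $|J_n(y)|\le(y/2)^n$, $J_0(y)\ge1-y^2/4$ and $J_1(y)\ge y/2-y^3/16$. So the $2M$ coefficients with $|\nu|=1$ lie in $[y/3,y/2]$. All others are at most $y^3/8$ in modulus, and their squares sum to at most one. Therefore
\begin{equation}\label{res}
\gamma_M:=\iint S(\theta)S(\theta')S(\theta+\theta')\,d\theta\,d\theta'=\sum_\nu\hat S(\nu)^3\in\Big[\frac1{25\sqrt M},\frac1{\sqrt M}\Big].
\end{equation}

\noindent\underline{\textit{Part (ii)}}\\
By part (i) and monotonicity in $Q$, we may assume $m^{1/(2s+1)}\le\log Q\le m$. Let $M=\lceil C_1m/\log Q\rceil$, with $C_1\ge4$ to be chosen, and $n=\lceil Q^{1/2}\rceil$. Fix smooth $b_1,b_2$ with values in $[0,1]$ such that $b=b_1(Z_1)b_2(Z_2)$ is non-zero and supported in a small disc inside $W$. For a small constant $\eta\le1-1/B$, define
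\[
\Lambda(x,\theta,\theta')=\{1+\eta b_1(Z_1)S(\theta)\}\{1+\eta b_2(Z_2)S(\theta')\}\{1+\eta S(\theta+\theta')\}.
\]

Let $\omega$ be uniform on $\{1,\dots,n\}^M$, and put $\lambda_\omega(x)=\Lambda(x,\omega u_1(Z_1),\omega u_2(Z_2))$. By \eqref{conc}, the third factor is $1+\eta S(\omega u_3(Z_3))$. The links have Lipschitz constants at most $Cn\sqrt M$, which is at most $Q$ for large $m$. So $\lambda_\omega\in\cM(Q)$.

For uniform $(\theta,\theta')$, the variables $\theta$, $\theta'$ and $\theta+\theta'$ are pairwise independent. The mean of $\Lambda$ is therefore $\lambda_*=1+\eta^3\gamma_Mb$. If $\eta$ is small, then $\|\log\lambda_*\|_{C^s}\le L$. If the disc is small, then \eqref{small}, \eqref{dist} and \eqref{res} give
\[
\Delta(\lambda_*)\ge\tfrac12\|\log\lambda_*\|\ge cM^{-1/2}.
\]

It remains to compare $E\PP_{\lambda_\omega}$ with $\PP_{\lambda_*}$. We insert the frequencies one at a time. Obtain $\lambda^{(l)}$ from $\Lambda$ by substituting $(\theta_i,\theta_i')=\omega_iu(x)$ for $i\le l$ and averaging over the other pairs. Thus $\lambda^{(0)}=\lambda_*$ and $\lambda^{(M)}=\lambda_\omega$. Given $\omega_1,\dots,\omega_{l-1}$,
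\[
\lambda^{(l)}(x)=\lambda^{(l-1)}(x)+d(x,\omega_lu(x)),
\]
where $d(x,\cdot)$ has mean zero on $\TT^2$.

Every derivative of $S$ in $\theta_l$ carries a factor $M^{-1/2}$, so the third derivatives of $d(x,\cdot)$ are $O(M^{-1/2})$. Hence $\|d_\nu\|_\infty\le CM^{-1/2}|\nu|^{-3}$, and Lemma \ref{hide} applies with $\beta=CM^{-1/2}$. By convexity and the triangle inequality, the total variation distance between $E\PP_{\lambda_\omega}$ and $\PP_{\lambda_*}$ is at most
\[
M\big(e^{Cm/M}n^{-1/2}\big)^{1/2}\le MQ^{-1/16}
\]
when $C_1$ is large. This tends to zero uniformly over our range of $Q$, which proves (ii). \qed

\medskip\noindent\underline{\textit{Proposition \ref{blind}}}\\
Cut off $\lambda-1$ outside $W$ and expand it in a Fourier series in the coordinates $(Z_1,Z_2)$. The coefficients are $O(\|\lambda-1\|_{C^7}(1+|\nu|)^{-7})$, so their cube roots are summable. For small $c$ we obtain, on $W$,
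\[
\lambda=1+\tfrac14\sum_{q\ge1}\eta_q^3\cos\{\varphi_{1q}(Z_1)+\varphi_{2q}(Z_2)\},\qquad\sum_q|\eta_q|\le1-1/B,
\]
with affine $\varphi_{1q}$ and $\varphi_{2q}$. Put $\varphi_{3q}=0$ and
\[
\rho_j(z)=1+\sum_q\eta_q\cos\{2\pi q\omega u_j(z)+\varphi_{jq}(z)\},\qquad j=1,2,3.
\]
The product $\lambda_\omega$ of these links lies in $\cM(\infty)$. Expanding it and using \eqref{conc}, the terms free of $\omega$ sum to $\lambda$. So Lemma \ref{hide} applies with $\beta=8$. As $n\to\infty$ with $m$ fixed, $\PP_\lambda$ is a total variation limit of mixtures of null laws. \qed

\section*{Appendix C - Analysis of the test}

Write $\lambda=r\prod f_j(Z_j)$, with $r=e^v$ and the $f_j$ links allowed in $\cM(Q)$. Under the null hypothesis take $v=0$. Let $\mathcal E$ be the event that $|\xi_1(F(Z_j),\lambda)|\le t_1$ for all $j$ and $F\in\cF_j$. On $\mathcal E$, the fit $\hat\lambda$ exists under the null hypothesis, and whenever it exists
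\begin{equation}\label{fit}
\Big|\int_0^1F\,P_j(\lambda-\hat\lambda)\Big|\le3t_1\qquad\text{for all $j$ and }F\in\cF_j .
\end{equation}

We compare $\lambda$ and $\hat\lambda$ through an intermediate intensity $\tilde\lambda$:
\[
D_j=P_j\Big[r\prod_{k\ne j}f_k(Z_k)\Big],\qquad g_j=\frac{P_j\hat\lambda}{D_j},\qquad\tilde\lambda=r\prod_jg_j(Z_j).
\]
All these functions lie between positive constants. Since $P_j\lambda=f_jD_j$, every bounded $G$ satisfies
\begin{equation}\label{key}
I_j(G):=\int_W(f_j-g_j)(Z_j)\,rG=\int_0^1\frac{P_j[rG]}{D_j}\,P_j(\lambda-\hat\lambda).
\end{equation}
Given $\delta>0$, call $G$ \emph{admissible} for $j$ if $G=\phi\prod_{k\ne j}a_k(Z_k)$, with $a_k\in\{f_k,g_k,1\}$ and $\phi$ of one of two types:
\begin{itemize}
\item[(I)] $\phi\in V_K$, with unit norm in $L^2(W^+)$;
\item[(II)] $\phi=b(Z_l)$, with $l\ne j$, $\|b\|\le1$ and $\|b\|_\infty\le1/\delta$.
\end{itemize}

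\begin{lemma}\label{main}
Suppose that, for every $\lambda$ as above, $\PP_\lambda(\mathcal E)\ge1-\alpha/2$, and that \eqref{fit} implies $|I_j(G)|\le\delta$ for all $j$ and all admissible $G$. Then
\[
\eps^*(m,Q)\le C\big(\delta+K^{-s}+\sqrt{K/m}\big).
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E$ and suppose that $\hat\lambda$ exists. Extend functions on $W$ by zero, and let $\Pi$ be the orthogonal projection of $L^2(W^+)$ on $V_K$. Put $\tau=\|\Pi(\lambda-\hat\lambda)\|$ and $w=\tilde\lambda-\hat\lambda$.

\emph{Two estimates.} Telescoping $\prod f_j-\prod g_j$ and using type (I) gives
\[
\|\Pi(\lambda-\tilde\lambda)\|\le p\delta .
\]
Next, $P_lw=g_lh$, where $h=P_l[r\prod_{k\ne l}g_k(Z_k)-r\prod_{k\ne l}f_k(Z_k)]$ is bounded by a constant. If $\|h\|>\delta\|h\|_\infty$, telescope again and use type (II) with $b=h/\|h\|$ to get $\|h\|\le p\delta$. In either case
\[
\|P_lw\|\le C\delta .
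\]
The function $\ell=\log(\tilde\lambda/\hat\lambda)$ has the form $v+\sum\ell_j(Z_j)$ with $|\ell_j|\le C$. Also $|w|\le C|\ell|$ and $w\ell\ge c\ell^2$.

\emph{Null hypothesis.} Lemma \ref{add}(a) gives
\[
c\|\ell\|^2\le\langle w,\ell\rangle=\sum\langle P_jw,\ell_j'\rangle\le C\delta\|\ell\| .
\]
Thus $\|w\|\le C\delta$, and so $\tau\le C\delta$.

\emph{Alternative.} Write $\ell=v'+\sum\ell_j'(Z_j)$ as in Lemma \ref{add}(b), so that $\|v'\|_{C^s}\le C$. Fix an integer $q>s$. Convolution with a kernel of order $q$ at scale $1/K$ gives $v''$ with $\|v'-v''\|_\infty\le CK^{-s}$ and $\|v''\|_{C^q}\le CK^{q-s}$.

The interior of $W$ is a Lipschitz domain. It therefore has an extension operator bounded on both $L^2$ and $H^q$ (Stein, 1970, Chapter VI). Extend $v''|_W$, cut it off inside $W^+$ and apply $\Pi$. The result $\phi\in V_K$ satisfies
\[
\|v'-\phi\|_{L^2(W)}\le CK^{-s},\qquad\|\phi\|_{L^2(W^+)}\le C(\|\ell\|+K^{-s}).
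\]
Since $\|\Pi w\|\le\tau+p\delta$,
\begin{align*}
c\|\ell\|^2&\le\langle\Pi w,\phi\rangle+\langle w,v'-\phi\rangle+\sum\langle P_jw,\ell_j'\rangle\\
&\le C(\tau+\delta)(\|\ell\|+K^{-s})+C(K^{-s}+\delta)\|\ell\| .
\end{align*}
As $\log\lambda-\ell$ is additive, we obtain $\Delta(\lambda)\le\|\ell\|\le C(\tau+\delta+K^{-s})$.

\emph{The statistic.} Given $X^{(1)}$, the vectors $(\xi_i(e_\nu,\hat\lambda))_\nu$, $i=2,3$, are independent and have dimension $(2K+1)^2$. Their common mean has length $\tau$, and their covariance matrices have norm at most $C/m$. Hence $U$ has mean $\tau^2$ and variance at most $C(K^2/m^2+\tau^2/m)$. By Chebyshev's inequality,
\[
|U-\tau^2|\le\tau^2/2+CK/m
\]
with conditional probability at least $1-\alpha/2$. Taking $t_2$ to be a large multiple of $\delta+\sqrt{K/m}$ finishes the proof.
\end{proof}

\section*{Appendix D - Proof of Theorem \ref{upper}}

Let $p=3$ and $K=\lceil m^{1/(2s+1)}\rceil$, and let $(j,k,l)$ be an ordering of the indices. Divide $[0,1]$ into equal intervals $\mathcal I_1,\dots,\mathcal I_K$. For $\psi(z,y)$ on $[0,1]^2$, with a square integrable $z$-derivative on each strip, define the Hilbert norms
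\[
|\psi|_i^2=\int_{\mathcal I_i}\int_0^1\{\psi^2+K^{-2}(\partial_z\psi)^2\}\,dy\,dz,\qquad|\psi|_*^2=\sum_i|\psi|_i^2 .
\]
Put $T_{\psi,a}=P_j[\psi(Z_j,Z_l)a(Z_k)]$. For $z\in\mathcal I_i$, the one-dimensional Sobolev inequality gives $\int\psi(z,y)^2dy\le2K|\psi|_i^2$. By Cauchy--Schwarz along the level curve,
\begin{equation}\label{T}
|T_{\psi,a}(z)|\le C\sqrt K\,|\psi|_i\,\|a\|,\qquad z\in\mathcal I_i .
\end{equation}

Let $\mathcal S_n$ be the space of step functions on $n$ equal bins of $[0,1]$, with the $L^2$ norm, and let $c_0$ be a small constant. The class $\cF_j$ consists, for both orders of $k$ and $l$, of the ratios $T_{\psi,a}/T_{\psi',a'}$ such that
\[
a,a'\in\mathcal S_n,\quad\|a\|,\|a'\|\le1,\quad|\psi|_*\le1,\quad\max_iK|\psi'|_i^2\le1,\quad T_{\psi',a'}\ge c_0 .
\]
It is symmetric, uniformly bounded and separable in the supremum norm. The exact rate comes from the fact that $K$ and $\log n$ enter the next bound as a sum rather than a product.

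\begin{lemma}\label{width}
For $m\ge m_0$, $\ E\sup_{F\in\cF_j}|\xi_1(F(Z_j),\lambda)|\le C\sqrt{(K+\log n)/m}$.
\end{lemma}

\begin{proof}
We may fix the order of $k$ and $l$. By symmetrisation, the expectation is at most $(C/m)E\sup_F\sum_t\gamma_tF(z_t)$. Here the $\gamma_t$ are independent standard normal variables, and the $z_t$ are the values of $Z_j$ on a Poisson process of intensity $2m\lambda/3$.

Let $N^*$ be the largest number of $z_t$ in one interval $\mathcal I_i$, and let $\sigma^2=C_2KN^*$ with $C_2$ large. Then $E\sigma^2\le CK(m/K+\log K)\le Cm$. It suffices to bound the Gaussian expectation, given the $z_t$, by $C\sigma\sqrt{K+\log n}$.

\emph{Numerators.} By \eqref{T}, for $z_t\in\mathcal I_i$ we have $T_{\psi,a}(z_t)=\langle A_ta,\psi\rangle_i$, where $A_t$ is a linear map defined on $\mathcal S_n$ with $\|A_t\|\le C\sqrt K$. The operators $H_i=\sum_{z_t\in\mathcal I_i}\gamma_tA_t$ are independent, and
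\[
\sup_{|\psi|_*\le1,\ \|a\|\le1}\sum_t\gamma_tT_{\psi,a}(z_t)=\Big\|\sum_iH_i^*H_i\Big\|^{1/2}.
\]
All mixed moments of the $\gamma_t$ are non-negative, so for every integer $q\geq0$
\[
\|E(H_i^*H_i)^q\|\le E\Big(\sum_{z_t\in\mathcal I_i}\gamma_t\|A_t\|\Big)^{2q}\le E(\sigma\gamma_1)^{2q}.
\]
Thus $\|E\exp(H_i^*H_i/4\sigma^2)\|\le\sqrt2$. Applying the Golden--Thompson inequality $K$ times, as in Ahlswede and Winter (2002), gives $E\operatorname{tr}\exp(\sum_iH_i^*H_i/4\sigma^2)\le n2^{K/2}$. By Jensen's inequality,
\begin{equation}\label{num}
E\sup_{|\psi|_*\le1,\ \|a\|\le1}\sum_t\gamma_tT_{\psi,a}(z_t)\le2\sigma\sqrt{K+\log n}.
\end{equation}

\emph{Ratios.} Attach to each $\psi$ the positive integers $w_i=1+\lfloor\sqrt K|\psi|_i\rfloor$. They satisfy $\sum w_i\le2K$ and $\sum w_i^2\le4K$, so there are at most $4^K$ vectors $w$. Fix one, regard it as a step function, and consider the corresponding ratios $F=T/D$. By \eqref{T} we have $|T|\le Cw$, so any two of them satisfy
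\[
|F-\tilde F|\le C|T-\tilde T|+C|wD-w\tilde D| .
\]
Moreover $wD=T_{w\psi',a'}$ with $|w\psi'|_*\le2$. The Sudakov--Fernique inequality and \eqref{num} therefore bound the expected supremum over this subclass by $C\sigma\sqrt{K+\log n}$.

Finally, $\sum_tF(z_t)^2\le CN^*\sum w_i^2\le C\sigma^2$, so that supremum is a $C\sigma$-Lipschitz function of $(\gamma_t)$. By Gaussian concentration, maximising over $w$ adds at most $C\sigma\sqrt K$.
\end{proof}

\noindent\underline{\textit{Choice of the number of bins}}\\
Let $\bar a\in\mathcal S_n$ be the function of bin averages of $a$. We choose $n$ so that
\begin{equation}\label{disc}
\big\|P_j[h\,b(Z_l)(a-\bar a)(Z_k)]\big\|_{L^1}\le Cm^{-3}\|h\|_{C^1}\|b\|_\infty
\end{equation}
for $a\in\{f_k,g_k,1\}$, all $h\in C^1$ and all bounded $b$.

For part (i) we may assume $Q<\infty$, since $\eps^*$ is bounded. With $s'=\min(s,1)$, the $C^{s'}$ norms of $f_k$ and $g_k$ are at most $CQ$ by \eqref{P}. So \eqref{disc} holds with
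\begin{equation}\label{n}
n=\lceil(Qm^3)^{1/s'}\rceil .
\end{equation}

For part (ii) we use the following local form of Christ (2020, Theorem 4.2). \emph{Let $Z_1,Z_2,Z_3$ be real analytic near $x_0$, with pairwise independent gradients and non-zero web curvature at $x_0$. Then there are $\eta\in C_c^\infty$ with $\eta(x_0)\ne0$, $\vartheta\in(0,1]$ and $C$ such that}
\[
\Big|\int\eta\prod_{i=1}^3a_i(Z_i)\Big|\le C\prod_{i=1}^3\|a_i\|_{H^{-\vartheta}(\RR)}\qquad\text{\emph{for all }}a_i\in L^2(\RR).
\]
Normalise $\|h\|_{C^1}=\|b\|_\infty=1$. By duality we must bound $\int1_Wh\,b'(Z_j)b(Z_l)(a-\bar a)(Z_k)$ for $|b'|\le1$. A partition of unity writes $1_Wh$ as a finite sum of terms $\eta G$, with $\eta$ as above and $G$ equal to $1_W$ times a function of bounded $C^1$ norm.

In the coordinates $(Z_j,Z_l)$, the $L^1$ modulus of continuity of $G$ is $O(t)$. So its Fej\'er mean of degree $R$, on a large square, is within $CR^{-1/2}$ of it in $L^1$. This mean is a sum of $O(R^2)$ characters with bounded coefficients, and each character can be absorbed into $b'$ and $b$.

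The primitive of $a-\bar a$ is $O(1/n)$ and supported in $[0,1]$, so $\|a-\bar a\|_{H^{-\vartheta}}\le Cn^{-\vartheta}$ by interpolation. The integral is thus at most $C(R^{-1/2}+R^2n^{-\vartheta})$. Taking $R=\lceil m^6\rceil$ and $n=\lceil m^{15/\vartheta}\rceil$ gives \eqref{disc}, whatever the value of $Q$.

\medskip\noindent\underline{\textit{Conclusion}}\\
Let $t_1$ be a large multiple of $\sqrt{(K+\log n)/m}$. By Lemma \ref{width} and Markov's inequality, $\PP_\lambda(\mathcal E)\ge1-\alpha/2$. We check the other hypothesis of Lemma \ref{main}, with $\delta$ a large multiple of $t_1$.

Choose $r_K\in C^1$ with $c\le r_K\le C$, $\|\nabla r_K\|_\infty\le CK$ and $\|r-r_K\|_\infty\le CK^{-s}$. If $s>1$ take $r$ itself, and otherwise mollify it. Fix $\chi\in C_c^\infty(\Omega\cap W^+)$ equal to one on $W$.

An admissible $G$ can be written as $\phi_0\,b(Z_l)a(Z_k)$, with $a\in\{f_k,g_k,1\}$. Either $\phi_0$ is a unit vector of $V_K$ and $|b|\le C$, or $\phi_0=1$, $\|b\|\le C$ and $|b|\le C\sqrt m$. Define, with extension by zero,
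\[
\psi=\{(\chi r_K\phi_0)\circ\Phi_{jl}^{-1}\}\,b(y),\qquad\psi'=\{(\chi r_K)\circ\Phi_{jl}^{-1}\}\,f_l(y).
\]
Since $\|\nabla\phi\|\le CK\|\phi\|$ on $V_K$, we have $|\psi|_*\le C$. Also $K|\psi'|_i^2\le C$ and $T_{\psi',\bar f_k}\ge c$. If $c_0$ is small, $\bar F=T_{\psi,\bar a}/T_{\psi',\bar f_k}$ is therefore a bounded multiple of a member of $\cF_j$.

Compare $\bar F$ with $P_j[rG]/D_j$ in $L^1$. Replacing $r$ by $r_K$ in the numerator and denominator costs $CK^{-s}$. Replacing $a,f_k$ by $\bar a,\bar f_k$ costs at most $C/m$, by \eqref{T}, \eqref{disc} and the bound $\|\chi r_K\phi_0\|_{C^1}\|b\|_\infty\le Cm^2$. As $P_j(\lambda-\hat\lambda)$ is bounded, \eqref{fit} and \eqref{key} give
\[
|I_j(G)|\le C(t_1+K^{-s}+m^{-1})\le\delta .
\]
Lemma \ref{main} now yields $\eps^*\le C\sqrt{(K+\log n)/m}$. With our two choices of $n$, these are the upper bounds for $p=3$.

For $p\le2$ there is no third covariate $Z_k$. The same proof applies with $a=a'=1$ and $n=1$, and \eqref{disc} is not needed. When $p=1$, the index $l$ refers to the auxiliary function and $b=f_l=1$. The matching lower bounds are Theorem \ref{lower}. \qed

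\section*{Appendix E - Proof of Theorem \ref{many}}

The ``only if'' part is Theorem \ref{lower}(ii), so we prove the first assertion. Fix $K$ and $\delta$ so that the terms $C(\delta+K^{-s})$ in Lemma \ref{main} total at most $\eps/2$. Constants may now depend on $\eps$. Put $q=p-1$ and $h=P_j(\lambda-\hat\lambda)$, extended by zero. The Gowers norm of $h$ is defined by
\[
\|h\|_{U^q}^{2^q}=\int_{\RR^{q+1}}\prod_{\omega\in\{0,1\}^q}h(z+\omega\cdot t)\,dz\,dt .
\]

\begin{lemma}\label{gowers}
There is $\eta>0$, independent of $m$ and $Q$, such that $\|h\|_{U^q}\le\eta$ implies $|I_j(G)|\le\delta$ for all admissible $G$.
\end{lemma}

\begin{proof}
Take affine coordinates $(z,y)$ with $z=Z_j$. The other covariates are affine functions of $y+c_kz$, $k=1,\dots,q$, with distinct $c_k$.

Approximate $1/D_j$ uniformly by a fixed polynomial in $D_j$. By \eqref{key}, it suffices to make $\int hD_j^iP_j[rG]$ small for finitely many $i$. Write the last $i+1$ factors as integrals over $y+y_1,\dots,y+y_i$ and $y$. Freeze $y_1,\dots,y_i$, which range over a bounded set. What remains is
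\[
\iint h(z)H(z,y)\prod_{k=1}^qa_k(y+c_kz)\,dy\,dz .
\]
The $a_k$ are uniformly bounded and supported in a fixed interval. The weight $H$ is a product of translates of $r1_W$, multiplied by $\phi$ in type (I).

These weights lie in a compact subset of $L^1$ which does not depend on $m$ or $Q$. Up to an arbitrarily small error, we may therefore replace $H$ by a Fej\'er mean of bounded degree. Since $q\ge2$, each character of $(z,y)$ can be absorbed into $a_1$ and $a_2$. So we may take $H=1$.

Substitute $z=z_1+\dots+z_q$ and $y=y'-\sum c_kz_k$, and average over $z_2,\dots,z_q\in[0,1]$. Then $z_1$ and $y'$ range over bounded intervals, and the $k$th factor does not depend on $z_k$. For fixed $y'$, $q$ applications of Cauchy--Schwarz remove the $a_k$. They bound the $2^q$th power of the modulus of the integral by
\[
C\int_{\RR^{q-1}}\Big(\int\prod_{\omega\in\{0,1\}^{q-1}}h(z+\omega\cdot t)\,dz\Big)^2\prod_i(1-|t_i|)_+\,dt\le C\|h\|_{U^q}^{2^q}.\qedhere
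\]
\end{proof}

For a function on $[n]=\{1,\dots,n\}$, the norm $U^q[n]$ is defined by the corresponding sum, normalised so that the constant function $1$ has norm one.

\begin{lemma}\label{count}
For every $\eta>0$ there are $\eta'>0$ and $A$ with the following property. For each $n\ge2$ there is a set $\mathcal N_n$ of at most $n^A$ functions $[n]\to[-1,1]$ such that every $f:[n]\to[-1,1]$ with $\|f\|_{U^q[n]}\ge\eta$ satisfies $|n^{-1}\sum_if(i)F(i)|\ge\eta'$ for some $F\in\mathcal N_n$.
\end{lemma}

\begin{proof}
The main theorem of Green et al.\ (2012) states that such an $f$ has correlation at least $c(q,\eta)>0$ with a sequence $F(g^ix)$. Here $g\in G$, $x\in G/\Gamma$, and $G/\Gamma$ belongs to a finite list of $(q-1)$-step nilmanifolds depending only on $q$ and $\eta$. The group $G$ is connected and simply connected, $|F|\le1$, and $F$ has Lipschitz constant at most $C(q,\eta)$.

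We cover these sequences, uniformly on $[n]$, to within $c(q,\eta)/2$. By Arzel\`a--Ascoli, boundedly many $F$ suffice, so it remains to cover the orbits.

Let $G=G_0=G_1\supset G_2\supset\cdots$ be the lower central series. The polynomial sequences
\[
g(i)=g_0\,g_1^{i}\,g_2^{\binom i2}\cdots g_{q-1}^{\binom i{q-1}},\qquad g_t\in G_t,
\]
form a group under pointwise multiplication (the Lazard--Leibman theorem; see Green et al., 2012). Every orbit $g^ix$ is therefore of the form $g(i)\Gamma$.

Right multiplication by $\gamma^{\binom it}$, with $\gamma\in\Gamma\cap G_t$, changes neither $g(i)\Gamma$ nor $g_0,\dots,g_{t-1}$, and it replaces $g_t$ by $g_t\gamma$. Since $\Gamma\cap G_t$ is cocompact in $G_t$, we may successively bring all the $g_t$ into a fixed compact set.

For two such sequences, the Baker--Campbell--Hausdorff formula shows that $\log(g(i)\tilde g(i)^{-1})$ is a polynomial in $i$, the $\log g_t$ and the $\log\tilde g_t$. It vanishes when the coefficients agree, so on $[n]$ it is $O(n^C\max_t|\log g_t-\log\tilde g_t|)$. An element near the identity moves every point of the compact space $G/\Gamma$ only slightly. Thus a $cn^{-C}$-net of the coefficients suffices, and it has $n^{O(1)}$ points. Finally, take real and imaginary parts.
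\end{proof}

Choose $n$ as in \eqref{n}. The $C^{s'}$ norm of $h$ on $[0,1]$ is at most $CQ$, so $h$ varies by $O(m^{-3})$ on each bin. Hence $\|h\|_{U^q}^{2^q}$ differs from its Riemann sum of mesh $1/n$ by $o(1)$ as $m\to\infty$, uniformly in $Q$.

Let $\eta$ be as in Lemma \ref{gowers}. For large $m$, the inequality $\|h\|_{U^q}>\eta$ then forces the bounded sequence $h(i/n)$ to have $U^q[n]$ norm at least a positive constant. Apply Lemma \ref{count}, after rescaling, and let $\cF_j$ consist of the step functions with values given by $\mathcal N_n$. We obtain a constant $\eta''>0$ such that $\|h\|_{U^q}>\eta$ implies $|\int Fh|\ge\eta''$ for some $F\in\cF_j$.

Put $t_1=\eta''/4$. Then \eqref{fit} forces $\|h\|_{U^q}\le\eta$, and so $|I_j(G)|\le\delta$ for all admissible $G$. By Bernstein's inequality for Poisson integrals,
\[
\PP_\lambda(\mathcal E^c)\le2p\,n^Ae^{-cm}.
\]
Since $\log n\le C(\log Q+\log m)$, this is at most $\alpha/2$ when $m\ge C_\eps\log Q$ and $C_\eps$ is large. The same condition makes the term $C\sqrt{K/m}$ in Lemma \ref{main} at most $\eps/2$. Therefore $\eps^*(m,Q)\le\eps$. \qed

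\end{document}
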